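# Markov Update Orders and Block Coordinate Descent with Relative Entropy Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact block coordinate descent for a sum of closed convex functions of single blocks and relative entropies between coordinates of different blocks. The function is assumed to have a minimum point, and the starting point is positive. With two blocks, the method is known to reach the minimum. We ask which update orders retain this guarantee with more blocks. Among stationary ergodic orders that use every block and never choose a block twice in succession, the answer is exactly the Markov chains on the set of blocks. For an irreducible Markov order, the iterates converge almost surely to a minimum point, and the expected error after $r$ rounds is $O(1/r)$. For each of the other orders in this class, there is a problem on which, from suitable starting points, the iterates converge to a nonoptimal point with probability arbitrarily close to one. Thus the cyclic rule and independent sampling always succeed. With three or more blocks, random reshuffling and every noncyclic periodic order without immediate repetitions can fail.

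**Key Words.** Block coordinate descent, relative entropy, essentially cyclic rule, random reshuffling, Markov chains, nondifferentiable minimization.

## 1. Introduction

In the convergence theory of block coordinate descent (BCD), the order of the updates usually plays a small part. Tseng (Ref. 1) treats a smooth function plus separable nonsmooth terms, and in the convex case asks only that the order be essentially cyclic, meaning that every block is updated within every window of some fixed length. With a Lipschitz gradient, such orders also share the rate $O(1/r)$ (Ref. 2). Comparisons between cyclic order, independent sampling, and random reshuffling have therefore been mainly about speed (e.g., Ref. 3).

One application in Ref. 1, the Arimoto–Blahut algorithm (Refs. 4–5), has a coupling of a different kind. It is built from the relative entropy

$$D(p,q)=p\log(p/q)-p+q,\qquad p,q>0,$$

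whose closure has $D(0,q)=q$ for $q\ge0$ and equals $\infty$ at all remaining points. This function is nondifferentiable at the origin, and the singularity is not separable. For instance, the origin is a coordinatewise minimum point of $D(p,q)-p$ on $[0,1]^2$, but it is not a minimum point. So the regularity used in Ref. 1 is absent.

Positive iterates never land on such a point, but they might converge to one. For two blocks, the theory of Csiszár and Tusnády (Ref. 6) rules this out; see Refs. 7–8 for extensions and rates. With two blocks, however, there is only one order. We ask which orders work when there are more.

Specifically, let $x=(x_1,\ldots,x_N)\in\Re^n$ consist of $N\ge2$ blocks, and let

$$f(x)=f_0(x)+\sum_{k=1}^N f_k(x_k),\qquad f_0(x)=\sum_{e\in E}c_eD(p_e,q_e).\tag{1}$$

Here $E$ is finite, $c_e>0$, and $p_e,q_e$ are two coordinates of $x$ that lie in different blocks. A coordinate may occur in several terms, on either side. Our assumptions are the following:

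- **(P1)** Each $f_k$ is proper, convex, and lower semicontinuous (lsc), and each coordinate occurs in some term of $f_0$.
- **(P2)** $f$ attains its minimum $f^*$, and the starting point $x^0\in\operatorname{dom}f$ is positive.

We show that BCD converges almost surely to a minimum point if the blocks are chosen by an irreducible Markov chain (Theorem 4.1). The cyclic rule and independent sampling are special cases. Conversely, a stationary ergodic order that uses every block, has no immediate repetitions, and is not Markov fails on some problem of this form (Theorem 5.1). In particular, the cyclic rule is the only essentially cyclic order in that class that always succeeds (Corollary 5.1). Example 6.2 is an eight-variable instance on which the order $1,2,1,3,\ldots$ fails from an open set of starting points. Example 6.3 treats random reshuffling.

These failures differ from the familiar ones. Powell's example (Ref. 9) is nonconvex. In the convex example of Bolte and Pauwels (Ref. 10), the iterates do not converge, but the values tend to the minimum. In our examples, $f$ is convex, every subproblem has a unique solution, $f_0$ is smooth at every iterate, and the limiting value is wrong.

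Two ideas are borrowed. Inequality (7) below is the three-point and four-point argument of Ref. 6, applied to one block. In Section 5, the blocks reconstruct the recent order by exchanging counters, in the spirit of Lamport's logical clocks (Ref. 11). The standard facts that we use about martingales, Markov chains, and ergodic sequences can be found in Ref. 12.

In our notation, a vector is positive if all its coordinates are positive, and "a.s." means almost surely. We write $E_j$ for the set of terms $e$ with $p_e$ in block $j$, and $E_j'$ for the set of those with $q_e$ in block $j$.

## 2. Block Coordinate Descent Method

An *order* is a possibly random sequence $s(1),s(2),\ldots$ in $\{1,\ldots,N\}$.

**BCD Method.** At iteration $t\ge1$, with $j=s(t)$, set

$$x_j^t=\arg\min_{x_j}f(x_1^{t-1},\ldots,x_j,\ldots,x_N^{t-1}),\qquad x_k^t=x_k^{t-1}\quad(k\ne j).$$

If the other blocks are positive, the subproblem is strictly convex, so it has at most one solution. Choosing a block twice in succession therefore has no effect. An order is *nonrepeating* if $s(t+1)\neq s(t)$ for all $t$. We consider two classes of orders.

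**Markov Order.** The sequence $s(t)$ is a time-homogeneous irreducible Markov chain on $\{1,\ldots,N\}$, with any initial distribution.

**Stationary Order.** The sequence $s(t)$ is the part $t\ge1$ of a stationary ergodic process indexed by the integers, in which each block has positive probability.

A periodic order that uses every block becomes stationary when it is given a uniformly random phase. We call an order *safe* if $f(x^t)\to f^*$ a.s. for every problem (1) and every starting point satisfying P1–P2.

## 3. A Characterization of Markov Orders

Let $\mathcal F_t$ be the $\sigma$-field generated by the order up to time $t$, including the infinite past in the stationary case. For $j\ne k$, let $R_{jk}(t)$ be the event that, after time $t$, block $k$ is chosen before block $j$. Define

$$\Pi_{jk}(t)=\mathbb P(R_{jk}(t)\mid\mathcal F_t),\qquad
\hat\Pi_{jk}(t)=\begin{cases}1,&s(t)=k,\\0,&s(t)=j,\\ \Pi_{jk}(t),&\text{otherwise.}\end{cases}$$

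For both classes of orders, every block is a.s. chosen infinitely often. Hence

$$\Pi_{jk}(t)+\Pi_{kj}(t)=1,\qquad \mathbb E[\hat\Pi_{jk}(t)\mid\mathcal F_{t-1}]=\Pi_{jk}(t-1).\tag{2}$$

For a stationary order, put

$$\rho_j=\mathbb P(s(0)=j),\qquad \nu_{jk}=\mathbb P(s(0)=j,\ R_{jk}(0)).$$

Consider the subsequence of the order formed by the letters $j$ and $k$. By the ergodic theorem, $\nu_{jk}$ is the frequency, per iteration, of switches from $j$ to $k$ in this subsequence. Switches in the two directions alternate, so $\nu_{jk}=\nu_{kj}>0$. For a Markov order, $\rho_j$ and $\nu_{jk}$ refer to its stationary version, and

$$\Pi_{jk}(t)=\nu_{jk}/\rho_j\qquad\text{when }s(t)=j.\tag{3}$$

Thus $\Pi_{jk}(t)/\nu_{jk}$ does not depend on $k$. This property characterizes Markov orders.

**Lemma 3.1.** Suppose that a nonrepeating stationary order satisfies, for all distinct $j,k,l$,

$$\Pi_{jk}(t)/\nu_{jk}=\Pi_{jl}(t)/\nu_{jl}\qquad\text{a.s. on }\{s(t)=j\}.\tag{4}$$

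Then it is a Markov order.

**Proof.** The case $N=2$ is trivial. For distinct $j,k,l$, let

$$Y(t)=\Pi_{jk}(t)/\nu_{jk}+\Pi_{kl}(t)/\nu_{kl}+\Pi_{lj}(t)/\nu_{lj},$$

and define $\hat Y(t)$ in the same way from $\hat\Pi$. If $s(t)=j$, then (2) and (4) give

$$Y(t)-\hat Y(t)=\Pi_{jk}(t)/\nu_{jk}-\Pi_{jl}(t)/\nu_{jl}=0.$$

The cases $s(t)=k$ and $s(t)=l$ are symmetric, and in the remaining case $Y(t)=\hat Y(t)$ by definition. By (2), $Y$ is therefore a bounded stationary martingale. It follows that

$$\mathbb E(Y(t)-Y(t-1))^2=\mathbb EY(t)^2-\mathbb EY(t-1)^2=0,$$

so $Y$ is a.s. constant by ergodicity. On $\{s(t)=j\}$, we have $\hat Y(t)=\Pi_{kl}(t)/\nu_{kl}+1/\nu_{lj}$. Hence $\Pi_{kl}(t)$ is constant on this event.

Consequently, $\hat\Pi_{kl}(t)=u_{kl}(s(t))$ for some function $u_{kl}$ on the blocks. By (2), for $j\notin\{k,l\}$,

$$u_{kl}(j)=\sum_i\mathbb P(s(t+1)=i\mid\mathcal F_t)\,u_{kl}(i)\qquad\text{on }\{s(t)=j\}.\tag{5}$$

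Let $M_{ji}=\mathbb P(s(1)=i\mid s(0)=j)$. Averaging (5) shows that $(I-M)u_{kl}$ vanishes outside $\{k,l\}$. By (2), its value at $l$ is $\nu_{lk}/\rho_l>0$.

Fix $j$ and $k\ne j$. We claim that the constant $1$ and the functions $u_{kl}$, $l\notin\{j,k\}$, are linearly independent on $\{i:i\ne j\}$. Suppose that $v=b_0+\sum_l b_lu_{kl}$ vanishes there. Since $(I-M)v$ vanishes at $j$ and $M_{jj}=0$, also $v(j)=0$. Evaluating $(I-M)v=0$ at $l$ gives $b_l=0$, and then $b_0=0$.

These $N-1$ functions thus form a basis of the functions on $\{i:i\ne j\}$. So (5) determines the conditional distribution of $s(t+1)$ on $\{s(t)=j\}$, and it must be the $j$th row of $M$. Ergodicity makes $M$ irreducible. □

## 4. Convergence Analysis: Markov Orders

We first rewrite $f-f^*$ as a sum of nonnegative terms.

**Lemma 4.1.** Under P1–P2, there are numbers $\omega_e>0$ and proper lsc convex functions $g_k\ge0$ such that

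$$f(x)-f^*=\sum_{e}D(P_e,Q_e)+\sum_kg_k(x_k),\qquad P_e=c_ep_e,\quad Q_e=c_e\omega_eq_e.\tag{6}$$

Moreover, for every order, the BCD iterates are defined and positive.

**Proof.** Let $x^*$ be a minimum point. The open positive orthant meets the domain of $\sum_kf_k$, so it meets the relative interior of that domain. The subdifferential sum rule (Ref. 13, Theorem 23.8) then gives $(\alpha_e,\beta_e)\in\partial D(p_e^*,q_e^*)$ such that $x^*$ minimizes the separable function

$$\ell(x)=\sum_kf_k(x_k)+\sum_ec_e(\alpha_ep_e+\beta_eq_e).$$

Since $D$ is positively homogeneous, $\alpha_ep+\beta_eq\le D(p,q)$ everywhere, with equality at $(p_e^*,q_e^*)$. Thus $\ell(x^*)=f^*$.

Put $\omega_e=\exp\alpha_e$. Taking $(p,q)=(\omega_e,1)$ gives $1-\omega_e-\beta_e\ge0$. Also,

$$D(p,q)-\alpha_ep-\beta_eq=D(p,\omega_eq)+(1-\omega_e-\beta_e)q.$$

Let $g_k$ be the $k$th summand of $\ell$, minus its minimum, plus $\sum_{e\in E_k'}c_e(1-\omega_e-\beta_e)q_e$, restricted to $x_k\ge0$. This proves (6).

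If the current iterate is positive, (6) shows that the next subproblem is lsc and coercive, so it has a solution. A coordinate $q_e$ of the solution cannot vanish, since the value would be infinite. If a coordinate $p_e$ vanished, the derivative in the direction of the current iterate would be $-\infty$. So the solution is positive. □

Fix the representation (6). Every minimum point $x^*$ satisfies $g_k(x_k^*)=0$ and $P_e(x^*)=Q_e(x^*)=:m_e$. Given $x^*$, define

$$\lambda_{jk}(t)=\sum_{e\in E_j\cap E_k'}D(m_e,P_e^t)+\sum_{e\in E_j'\cap E_k}D(m_e,Q_e^t),\qquad \Lambda=\sum_{j\ne k}\lambda_{jk}(0).$$

The quantity $\lambda_{jk}(t)$ changes only when block $j$ is updated. We also write $D_e^t=D(P_e^t,Q_e^t)$ and

$$H(P,Q)=(\sqrt P-\sqrt Q)^2,\qquad H_e^t=H(P_e^t,Q_e^t).$$

The inequality $\log z\ge1-1/z$, applied to $z=\sqrt{P/Q}$, gives $H\le D$.

**Lemma 4.2.** Let $j=s(t)$ and $\delta_t=f(x^{t-1})-f(x^t)$. Then

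$$h_t:=g_j(x_j^t)+\sum_{e\in E_j}D_e^t\ \le\ \sum_{k\ne j}[\lambda_{kj}(t)-\lambda_{jk}(t)].\tag{7}$$

Moreover, there are numbers $\Delta_e^t\ge0$, $e\in E_j\cup E_j'$, whose sum is at most $\delta_t$, such that

$$H_e^{t-1}\le2\Delta_e^t+2D_e^t\qquad(e\in E_j),\tag{8}$$

$$D_e^t\le D_e^{t-1}+\Delta_e^t+2H_e^t\qquad(e\in E_j').\tag{9}$$

**Proof.** Let $F=\sum_eD(P_e,Q_e)$. Since $x^t$ is positive, $-\nabla_jF(x^t)\in\partial g_j(x_j^t)$. Hence

$$g_j(x_j^t)\le\langle\nabla_jF(x^t),x_j^*-x_j^t\rangle.$$

We omit the indices $e$ and $t$. A term in $E_j$ contributes to the right-hand side

$$(m-P)\log(P/Q)=D(m,Q)-D(m,P)-D(P,Q).$$

A term in $E_j'$ contributes

$$(m-Q)(1-P/Q)\le m\log(Q/P)+P-Q=D(m,P)-D(m,Q).$$

Summation gives (7).

The subgradient inequality at the point $x_j^{t-1}$ gives $\delta_t\ge\sum_e\Delta_e^t$, where

$$\Delta_e^t=D(P_e^{t-1},P_e^t)\quad(e\in E_j),\qquad \Delta_e^t=P_e^t(z-1-\log z),\ \ z=Q_e^{t-1}/Q_e^t\quad(e\in E_j').$$

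The triangle inequality for $\sqrt H$ and the bound $H\le D$ now give (8). For $e\in E_j'$, with $(P,Q)=(P_e^t,Q_e^t)$,

$$D_e^t-D_e^{t-1}-\Delta_e^t=2P\log z-(P+Q)(z-1).$$

The right-hand side is largest at $z=2P/(P+Q)$. Using $\log z\le z-1$ there, we bound it by $(P-Q)^2/(P+Q)\le2H(P,Q)$. This proves (9). □

Divide the iterations into *rounds*: set $t_0=0$, and let $t_r$ be the first time at which every block has been updated since $t_{r-1}$.

**Theorem 4.1.** Assume P1–P2, let the order be Markov, and put $\kappa=\max_j\rho_j/\min_{j\ne k}\nu_{jk}$. Then the following statements hold.

(a) For every minimum point $x^*$,

$$\mathbb E\sum_{r\ge1}[f(x^{t_r})-f^*]\le5\kappa^2\Lambda+5\kappa[f(x^0)-f^*].\tag{10}$$

Hence $\mathbb Ef(x^{t_r})-f^*$ is at most $1/r$ times the right-hand side, and $f(x^t)\to f^*$ a.s.

(b) The sequence $\{x^t\}$ converges a.s. to a minimum point of $f$.

**Proof.** (a) Put $\kappa_{jk}=\kappa_{kj}=\max_i\rho_i/\nu_{jk}$, so that $1\le\kappa_{jk}\le\kappa$. By (3), when $s(t)=j$,

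$$\kappa_{jk}\Pi_{jk}(t)=w_t:=\max_i\rho_i/\rho_j\ge1\qquad\text{for all }k\ne j.\tag{11}$$

Define the sums over ordered pairs

$$V_t=\sum_{j\ne k}\kappa_{jk}\Pi_{jk}(t)\lambda_{jk}(t),\qquad \hat V_t=\sum_{j\ne k}\kappa_{jk}\hat\Pi_{jk}(t)\lambda_{jk}(t-1).$$

They are integrable, since $x^t$ takes finitely many positive values. By (2), $\mathbb E[\hat V_t\mid\mathcal F_{t-1}]=V_{t-1}$. If $j=s(t)$, only the pairs containing $j$ contribute to $V_t-\hat V_t$. So (2), (11), and (7) yield

$$V_t-\hat V_t=\sum_{k\ne j}\kappa_{jk}\Pi_{jk}(t)[\lambda_{jk}(t)-\lambda_{kj}(t)]\le-w_th_t\le-h_t.$$

Thus $V_t$ is a nonnegative supermartingale, and

$$\mathbb E\sum_th_t\le V_0\le\kappa\Lambda.\tag{12}$$

The quantity $h_t$ controls a term only when its first argument is updated. To control it at the other updates, put $\sigma_t=\sum_{e\in E'_{s(t)}}H_e^t$.

Take $e\in E_j\cap E_k'$ and a time $t$ with $s(t)=k$. By (11), the event $R_{kj}(t)$ has conditional probability at least $1/\kappa$. On this event, let $t'$ be the next update of $j$. Then $H_e^t=H_e^{t'-1}$, which is at most $2\Delta_e^{t'}+2D_e^{t'}$ by (8). For fixed $e$, distinct such times $t$ give distinct times $t'$. Summing over $t$ and $e$ and using (12), we obtain

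$$\mathbb E\sum_t\sigma_t\le2\kappa\,\mathbb E\sum_t(\delta_t+h_t)\le2\kappa[f(x^0)-f^*+\kappa\Lambda].\tag{13}$$

Now evaluate (6) at $x^{t_r}$. Each $g_k$ has the value that it had after the last update of block $k$, which lies in round $r$. To bound $D_e^{t_r}$, start from the last update of $p_e$ and apply (9) at each later update of $q_e$. This gives

$$f(x^{t_r})-f^*\le\sum_{t_{r-1}<t\le t_r}(h_t+\delta_t+2\sigma_t).$$

Summing over $r$ and using (12), (13), and $\kappa\ge1$ proves (10). The other assertions follow because $f(x^t)$ is nonincreasing.

(b) For each fixed minimum point $x^*$, the supermartingale $V_t=V_t(x^*)$ converges a.s. Since $\Pi_{jk}+\Pi_{kj}=1$, it is the sum of a function of $x^*$ that does not depend on $t$ and an affine function of $x^*$. Choose finitely many minimum points whose affine hull contains all the others. It follows that, a.s., $V_t(x^*)$ converges for all minimum points simultaneously.

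By (11), $\sum_k\lambda_{jk}(t)\le V_t$ whenever $s(t)=j$. Together with P1, this shows that $\{x^t\}$ is bounded. Let $\bar x$ be a cluster point. By (a) and lower semicontinuity, it is a minimum point.

Along a subsequence converging to $\bar x$, we have $V_t(\bar x)\to0$. Hence $V_t(\bar x)\to0$ along the whole sequence. So every $\lambda_{jk}(t)$, formed with $x^*=\bar x$, tends to zero, and $x^t\to\bar x$. □

## 5. Convergence Analysis: Other Stationary Orders

Throughout this section, the order is stationary and nonrepeating, and $N\ge3$. We first build a problem in which the active piece of $f_j$ records the recent history of the order. We then use this record to drive four further coordinates to zero, although raising them together would decrease $f$. The auxiliary problems satisfy P1; existence of a minimum point is arranged at the end.

A *signal* is a sequence $a_t\in A_{s(t)}$, $t\ge1$, where $A_1,\ldots,A_N$ are finite sets and $a_t$ is a function of $s(1),\ldots,s(t)$. A problem (1) *computes* this signal at rate $\theta\in(0,1)$ if the following two conditions hold:

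- $f_j=\max_{a\in A_j}f_j^a$ for each $j$, where the $f_j^a$ are real-valued and convex.
- For every $\epsilon>0$, there are $x^0$ and $c>0$ such that, with probability at least $1-\epsilon$, the BCD iterates are defined, lie in $(0,1]^n$, tend to $0$, and satisfy

$$f_j^{a_t}(x_j^t)\ge f_j^a(x_j^t)+c\theta^t\qquad\text{for all }t\ge1,\ j=s(t),\ a\ne a_t.\tag{14}$$

The next lemma lets a computed signal control new coordinates.

**Lemma 5.1.** Suppose that a problem computes $\{a_t\}$ at rate $\theta$. Introduce new coordinates $y=(y_1,\ldots,y_N)$, a coupling $\phi_0(y)$ of the same form as $f_0$, and real-valued, convex, positively homogeneous functions $\phi_j^a(y_j)$, $a\in A_j$.

Let $\{y^t\}$ be a positive sequence, with $y^0$ deterministic, in which iteration $t$ replaces block $j=s(t)$ by a minimizer of $\phi_0+\phi_j^{a_t}$. Assume that

$$\limsup_{t\to\infty}t^{-1}\log\|y^t\|<\log\theta\qquad\text{a.s.}\tag{15}$$

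Form the enlarged problem with coupling $f_0+\phi_0$ and block functions $\max_a(f_j^a+\phi_j^a)$.

(a) The enlarged problem computes $\{a_t\}$.

(b) Suppose also that $\phi_j^a=\max_b\phi_j^{a,b}$, a finite maximum of real-valued convex functions. Suppose that these are positively homogeneous and that, for some signal $\{b_t\}$ and constants $c'>0$, $\theta'\in(0,1)$,

$$\phi_j^{a_t,b_t}(y_j^t)\ge\phi_j^{a_t,b}(y_j^t)+c'\theta'^{\,t}\qquad(j=s(t),\ b\ne b_t).$$

Then the enlarged problem computes $\{(a_t,b_t)\}$.

**Proof.** Choose $C$ with $|\phi_j^a(y_j)|\le C\|y_j\|$ for all $j,a$. Given $\epsilon$, take $x^0$ and $c$ for the original problem with $\epsilon/2$ in place of $\epsilon$. By (15), there is $\eta>0$ such that, with probability at least $1-\epsilon/2$,

$$\eta\|y^t\|\le\min\{1,c/(4C)\}\,\theta^t\qquad\text{for all }t\ge0.$$

We work on the intersection of the two events.

By (14), $f_j=f_j^{a_t}$ near $x_j^t$. So $x_j^t$ minimizes the convex function $f_0+f_j^{a_t}$ over block $j$. By homogeneity, $\eta y_j^t$ minimizes $\phi_0+\phi_j^{a_t}$ over that block.

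At the point $(x_j^t,\eta y_j^t)$, the piece $f_j^{a_t}+\phi_j^{a_t}$ exceeds every other piece by at least $c\theta^t/2$. This point therefore minimizes a minorant of the enlarged block objective and makes the two equal. Hence $(x^t,\eta y^t)$ is the BCD sequence of the enlarged problem, which proves (a).

In (b), the piece indexed by $(a_t,b_t)$ exceeds every other piece by at least $\min\{c\theta^t/2,\eta c'\theta'^{\,t}\}$. □

**Proposition 5.1.** For every $L\ge1$, some problem computes a signal with the following property. Whenever $t\ge t_1+L$, the letters $s(t-1),\ldots,s(t-L)$ are a fixed function of $s(t)$ and $a_t$.

**Proof.** *Step 1: Counters.* Let $B(\xi)=\xi+\xi^2/2$ and $z_0=1$. Let $z_{i+1}$ minimize $D(z_i,\cdot)+B$ when $i$ is even, and $D(\cdot,z_i)+B$ when $i$ is odd. The optimality conditions are, respectively,

$$z_{i+1}=z_i/(2+z_{i+1}),\qquad z_{i+1}=z_i\exp(-1-z_{i+1}).$$

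Thus $\exp(-2)\le z_{i+1}/z_i\le1/2$.

For each pair $j<k$, place a coordinate $\xi_{jk}$ in block $j$ and a coordinate $\xi_{kj}$ in block $k$. Couple them by $D(\xi_{jk},\xi_{kj})$, and start them at $(z_0,z_1)$. For a vector $a=(a_k)_{k\ne j}$ of residues modulo $3$, put

$$f_j^a=\sum_{k\ne j}\ \sup_{i\equiv a_k}\big[B(\xi_{jk})-\tfrac12(\xi_{jk}-z_i)^2\big].$$

Each bracket is the tangent line of $B$ at $z_i$, so $f_j^a$ is real-valued and convex.

An update of block $j$ sets $\xi_{jk}=z_{i+1}$ if $\xi_{kj}=z_i$. Hence the two coordinates of a pair always carry consecutive indices, and the block updated more recently carries the larger one. The indices tend to infinity a.s. and are at most $t+1$ at time $t$.

Let $a_t^{(0)}$ list the residues of the indices held by block $s(t)$ after its update. If the true index is $i$, a wrong residue lowers the corresponding summand by at least $z_i^2/8\ge\exp(-4t-4)/8$. So this problem computes $\{a_t^{(0)}\}$.

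*Step 2: Messages.* Suppose that a problem computes $\{a_t\}$ at rate $\theta$. We enlarge it so that each block also learns the latest signal of every other block.

For each ordered pair $(j,k)$, place a vector $p\in\Re^{A_j}$ in block $j$ and a vector $q\in\Re^{A_j}$ in block $k$, coupled by $\sum_bD(p_b,q_b)$. For $a\in A_j$, let $v^a$ have entry $4$ at position $a$ and entries $1$ elsewhere. Let $S=|A_j|+3$ be the sum of its entries. With $\Gamma\ge\log8$ to be chosen, include

$$\Gamma S\max_b(p_b/v_b^a)\quad\text{in }\phi_j^a,\qquad\qquad \max_bq_b\quad\text{in every }\phi_k^{a'}.$$

The subproblems separate over these pairs of vectors, and they can be solved explicitly.

If $p=\zeta v^a$, the update of $k$ gives $q_a=2\zeta$ and $q_b=\zeta$ for $b\ne a$. Indeed, the gradient of the coupling with respect to $q$ is then minus the $a$th unit vector.

If $q$ has this form, for any position of its largest entry, then the update of $j$ with signal $a$ gives $p=\zeta'v^a$, where

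$$\log\zeta'=-\Gamma+S^{-1}\sum_bv_b^a\log(q_b/v_b^a).$$

To check this, note that $q_b/v_b^a\in[\zeta/4,2\zeta]$, so

$$\exp(-\Gamma)\zeta/4\le\zeta'\le2\exp(-\Gamma)\zeta\le\zeta/4.\tag{16}$$

The numbers $\mu_b=v_b^a\log(q_b/p_b)$ are therefore nonnegative, and they sum to $\Gamma S$. Hence $(\mu_b/v_b^a)_b$ is a subgradient of the maximum term at $p$, and it cancels the gradient of the coupling.

Start from $p=v^a$, for an arbitrary fixed $a$, and the corresponding $q$. Let $\zeta_t$ be the smallest entry of $q$ at time $t$. All entries of $p$ and $q$ are at most $4\zeta_t$. The number $\zeta_t$ changes only when a switch from $j$ to $k$ is completed, and then it changes as in (16).

There are a.s. $\nu_{jk}t+o(t)$ such switches up to time $t$. So (15) holds if $\Gamma$ is large enough.

After an update of $k$, the largest entry of $q$ is at the position given by the latest signal of $j$, provided that $j$ has been updated. It exceeds the other entries by $\zeta_t\ge(\exp(-\Gamma)/4)^t$. Lemma 5.1(b) therefore applies, with $b_t$ listing the positions of the largest entries of all the vectors $q$ in block $s(t)$.

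*Step 3: Decoding.* Apply Step 2 repeatedly, starting from $\{a_t^{(0)}\}$. We obtain problems that compute signals $\{a_t^{(i)}\}$. For $t>t_1$, the signal $a_t^{(i+1)}$ consists of $a_t^{(i)}$ and the value of $a^{(i)}$ at the latest update of each other block.

For $t>t_1$ and distinct $k,l\ne s(t)$, the signal $a_t^{(1)}$ contains the residues of the two current indices of the pair $\{k,l\}$. The indices are consecutive, so their residues modulo $3$ show which block was updated later. Since the order is nonrepeating, this determines $s(t-1)$.

For $i\ge1$, the signal $a_t^{(i+1)}$ thus determines both $s(t-1)$ and $a_{t-1}^{(i)}$. By induction, $\{a_t^{(L)}\}$ has the required property. □

**Theorem 5.1.** A nonrepeating stationary order is safe if and only if it is Markov.

More precisely, if it is not Markov, there is a problem (1) in which each $f_k$ is a real-valued convex function restricted to the unit box, and which has the following property. For every $\epsilon>0$, there is a starting point satisfying P2 from which, with probability at least $1-\epsilon$, the iterates are positive and

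$$x^t\to0,\qquad\lim_{t\to\infty}f(x^t)\ge f(0)>f^*.$$

**Proof.** Markov orders are safe by Theorem 4.1. Suppose that the order is not Markov. By Lemma 3.1, there are distinct $j,k,l$ such that

$$Z=1_{\{s(0)=j\}}\big[\Pi_{jk}(0)/\nu_{jk}-\Pi_{jl}(0)/\nu_{jl}\big]$$

is not a.s. zero. By martingale convergence, the same is true of

$$\beta=\mathbb E[Z\mid s(-L),\ldots,s(0)]$$

for some $L\ge1$. For $i\in\{k,l\}$, let $\mathbb E_i$ denote expectation conditional on $\{s(0)=j\}\cap R_{ji}(0)$. Then

$$\mathbb E_k\beta-\mathbb E_l\beta=\mathbb E[\beta Z]=\mathbb E\beta^2>0.$$

After subtracting a constant from $\beta$, we may assume that $\mathbb E_k\beta=2b$ and $\mathbb E_l\beta=-2b$, with $b>0$. Put $\gamma_k=\beta-b$ and $\gamma_l=-\beta-b$. Then

$$\mathbb E_k\gamma_k=\mathbb E_l\gamma_l=b,\qquad \gamma_k+\gamma_l=-2b.\tag{17}$$

Take the problem of Proposition 5.1 for this $L$, and let $\theta$ be its rate. Through the decoding map, regard $\beta$, and hence $\gamma_k$ and $\gamma_l$, as functions of $a\in A_j$. Where the decoding does not specify $\beta$, set $\beta=0$.

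Add coordinates $p_k,p_l$ to block $j$, a coordinate $q_k$ to block $k$, and a coordinate $q_l$ to block $l$. Set

$$\phi_0=D(p_k,q_k)+D(p_l,q_l),\qquad \phi_j^a=\Gamma[\gamma_k(a)p_k+\gamma_l(a)p_l],$$

and let the other new block functions be zero. Start the four coordinates at $1$. For $i\in\{k,l\}$, an update of $j$ sets $p_i=q_i\exp(-\Gamma\gamma_i(a_t))$, and an update of $i$ sets $q_i=p_i$.

Thus an update of $j$ at time $t$ is passed on to $q_i$ exactly when $R_{ji}(t)$ occurs. The decoding is correct for all but finitely many $t$. By the ergodic theorem and (17),

$$t^{-1}\log q_i^t\to-\Gamma\nu_{ji}b\qquad\text{a.s.}$$

The same limit holds for $p_i^t$, since $|\log(p_i^t/q_i^t)|$ is bounded. So (15) holds for large $\Gamma$. By Lemma 5.1(a), for each $\epsilon$ there is a starting point from which, with probability at least $1-\epsilon$, the iterates of the enlarged problem lie in $(0,1]^n$ and tend to $0$.

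Restrict every block to its unit box. This leaves those iterates unchanged and ensures that a minimum point exists. Lower semicontinuity gives $\lim_tf(x^t)\ge f(0)$.

Finally, let $d$ equal $1$ in the four new coordinates and $0$ elsewhere. Then $f_0(d)=0$. By the last identity in (17), $f(d)=f(0)-2\Gamma b<f(0)$. □

**Corollary 5.1.** Suppose that a nonrepeating stationary order a.s. updates every block in every $T$ consecutive iterations, for some constant $T$. Then it is safe if and only if it repeats one fixed permutation of the blocks.

**Proof.** A repeated permutation is Markov, hence safe. Conversely, a safe order is Markov. Any directed cycle in its transition graph can be traversed arbitrarily many times in succession with positive probability. So every such cycle passes through all the blocks. The graph contains one cycle, and any further arc would create a shorter one. □

The problem in Theorem 5.1 depends on the order, and the construction uses many variables. Its starting points are specially chosen. Orders that are neither Markov nor stationary are not classified here.

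## 6. Applications

**Example 6.1. Cyclic Rule and Independent Sampling.** For the cyclic rule, $\rho_j=\nu_{jk}=1/N$, so $\kappa=1$ and $t_r=rN$. Under P1–P2, Theorem 4.1 gives

$$f(x^{rN})-f^*\le5[\Lambda+f(x^0)-f^*]/r.$$

For independent uniform sampling, $\nu_{jk}=1/(2N)$, so $\kappa=2$. In both cases, the factors in (10) are independent of the number of blocks and of the dimension. No Lipschitz constant or bound on the level sets is needed. Sampling with unequal positive probabilities is also safe, as is a random walk on a connected graph of blocks.

**Example 6.2. Periodic Orders.** Consider a nonrepeating periodic order that uses every block and is not cyclic. Give it a uniformly random phase, and apply Corollary 5.1 and Theorem 5.1 with $\epsilon$ smaller than the reciprocal of the period. We obtain one problem and one starting point for which every phase fails. For $N\ge3$, this includes the symmetric sweep $1,2,\ldots,N,N-1,\ldots,2$, repeated.

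For the order $1,2,1,3$, repeated, there is a small explicit instance. Let

$$x_1=(p_1,p_2,p_3,p_4),\qquad x_2=(q_1,q_3),\qquad x_3=(q_2,q_4),$$

and minimize over the unit box

$$\sum_{i=1}^4D(p_i,q_i)+(\log2)\max\{4p_1+3p_2+4p_3-5p_4,\ \ 3p_1+4p_2-5p_3+4p_4\}.$$

Start at any positive point of the box with

$$q_1-2q_2>4608\,q_4,\qquad 8q_2-q_1>2304\,q_3.$$

In terms of the initial $q$, the first update of block 1 gives

$$p=(q_1/16,\ q_2/8,\ q_3/16,\ 32q_4),$$

where the first affine piece is strictly larger. Block 2 then copies $p_1$ and $p_3$. The next update of block 1 gives

$$p=(q_1/128,\ q_2/16,\ 2q_3,\ q_4/16),$$

where the second piece is strictly larger. Block 3 then copies $p_2$ and $p_4$.

One period has divided $q$ by $16$, and the two starting inequalities are preserved. So the iterates and their values tend to zero, whereas the value at $p=q=(0,0,1,1)$ is $-\log2$.

If each update of block 1 is instead followed by block 2 or block 3 according to a fair coin, the order is Markov. The iterates then converge a.s. to a minimum point from the same starting points.

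**Example 6.3. Random Reshuffling.** Let $N\ge3$, and let each pass use an independent uniformly random permutation of the blocks.

To apply our results, take a two-sided sequence of such permutations with a uniformly random phase. Condition on the letter at time 1 differing from its predecessor, and delete every letter that equals its predecessor. This is an induced process of a stationary ergodic process, so it is stationary and ergodic. It is nonrepeating, it is essentially cyclic with $T=2N-1$, and it is not cyclic. By Corollary 5.1 and Theorem 5.1, it is not Markov.

The event that its first letter begins a permutation has positive probability. Conditional on this event, the order is ordinary random reshuffling with immediate repetitions removed, and those repetitions do not affect the iterates.

Hence, for every $N\ge3$, there is a convex problem (1) on which random reshuffling converges to a nonoptimal point with probability as close to one as desired, from suitable positive starting points. From the same starting points, every fixed cyclic order converges to a minimum point, and independent sampling does so a.s.

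**Example 6.4. Measure Propagation.** In the semi-supervised learning model of Subramanya and Bilmes (Ref. 14), each vertex $k$ of a weighted graph carries a probability vector $x_k$. The objective is a weighted sum of relative entropies between neighboring vectors, plus convex label-fitting and entropy terms at single vertices. To use the two-block theory of Ref. 6, those authors pass to a modified objective with two copies of each vector.

If the graph has no isolated vertices, the original objective already satisfies P1–P2, with the uniform vectors as the starting point. By Theorem 4.1, exact vertex-by-vertex minimization converges a.s. to a minimum point of that objective under any Markov order, with the bound (10).

## References

1. Tseng, P., *Convergence of a Block Coordinate Descent Method for Nondifferentiable Minimization*, Journal of Optimization Theory and Applications, Vol. 109, pp. 475–494, 2001.
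2. Hong, M., Wang, X., Razaviyayn, M., and Luo, Z. Q., *Iteration Complexity Analysis of Block Coordinate Descent Methods*, Mathematical Programming, Vol. 163, pp. 85–114, 2017.
3. Lee, C. P., and Wright, S. J., *Random Permutations Fix a Worst Case for Cyclic Coordinate Descent*, IMA Journal of Numerical Analysis, Vol. 39, pp. 1246–1275, 2019.
4. Arimoto, S., *An Algorithm for Computing the Capacity of Arbitrary Discrete Memoryless Channels*, IEEE Transactions on Information Theory, Vol. 18, pp. 14–20, 1972.
5. Blahut, R., *Computation of Channel Capacity and Rate-Distortion Functions*, IEEE Transactions on Information Theory, Vol. 18, pp. 460–473, 1972.
6. Csiszár, I., and Tusnády, G., *Information Geometry and Alternating Minimization Procedures*, Statistics and Decisions, Supplement Issue 1, pp. 205–237, 1984.
7. Bauschke, H. H., Combettes, P. L., and Noll, D., *Joint Minimization with Alternating Bregman Proximity Operators*, Pacific Journal of Optimization, Vol. 2, pp. 401–424, 2006.
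8. Léger, F., and Aubin-Frankowski, P. C., *Gradient Descent with a General Cost*, arXiv:2305.04917, 2023.
9. Powell, M. J. D., *On Search Directions for Minimization Algorithms*, Mathematical Programming, Vol. 4, pp. 193–201, 1973.
10. Bolte, J., and Pauwels, E., *Curiosities and Counterexamples in Smooth Convex Optimization*, Mathematical Programming, Vol. 195, pp. 553–603, 2022.
11. Lamport, L., *Time, Clocks, and the Ordering of Events in a Distributed System*, Communications of the ACM, Vol. 21, pp. 558–565, 1978.
12. Durrett, R., *Probability: Theory and Examples*, 5th Edition, Cambridge University Press, Cambridge, United Kingdom, 2019.
13. Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
14. Subramanya, A., and Bilmes, J., *Semi-Supervised Learning with Measure Propagation*, Journal of Machine Learning Research, Vol. 12, pp. 3311–3370, 2011.
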